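\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\mat}{\operatorname{mat}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Xnp}{\mathbf{X}(n,\mathbf{p})}

\title{\bf Fluctuations of Betti Numbers in\\ Dense Random Simplicial Complexes}
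\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiparameter random simplicial complex in the dense regime, where the probabilities are positive, not all equal to one, and independent of the number $n$ of vertices. We show that, over any field, every linear combination of Betti numbers with bounded coefficients is an affine function of a single binomial variable, up to an error of smaller order than the fluctuations of the total number of faces. The same holds for the least number of critical simplices of a discrete Morse function. It follows that this Morse number and the total Betti number satisfy central limit theorems, with rates, as $n\to\infty$ along a set of natural density one. This covers the clique complex of $\mathbf G(n,p)$ with fixed $p$, for which we also prove a law of large numbers with an oscillating limit. When the probabilities are bounded away from $0$ and $1$, we find the joint limit law of all rational Betti numbers, each on its own scale, along a set of $n$ of logarithmic density one.
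\end{abstract}

\section{Introduction}

Betti numbers are the basic numerical output of topological data analysis. To decide whether an observed value is surprising, one needs its distribution under a null model. A natural null model is the multiparameter random simplicial complex $\Xnp$ \cite{CF}, in which an $i$-simplex whose boundary is present is filled in with probability $p_i$. We say that the model is in the \emph{dense regime} if $\bp=(p_1,p_2,\ldots)$ is a fixed sequence in $(0,1]$ that is not identically $1$. The choice $\bp=(p,1,1,\ldots)$ gives the clique complex of $\mathbf G(n,p)$. Sequences bounded away from $0$ and $1$ form the \emph{medial regime} \cite{FM}.

Tem\v{c}inas, Nanda and Reinert \cite{TNR} showed that subcomplex counts in the dense regime are jointly asymptotically normal, with a limiting covariance matrix of rank one. They put forward the multivariate distribution of the Betti numbers as a goal. The difficulty is that the relevant dimension grows with $n$, and that a Betti number need not be close to any one face count. For the clique complex of $\mathbf G(n,1/2)$ this dimension is about $\log_2 n$, and the face numbers in neighbouring dimensions are all of the same order. The present work has three aims.

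\subsubsection*{Normal approximation of Betti numbers}

We show that the rank-one structure extends from subcomplex counts to the large Betti numbers, over every field. The proof does not require computing the expected Betti numbers. It rests on a deterministic inequality which traps the total effect of deleting single edges between two quantities that nearly agree in high dimensions.

\subsubsection*{Optimal discrete Morse functions}

The best reduction that discrete Morse theory can achieve is NP-hard to compute in general \cite{JP}. It obeys the same deterministic inequality, so we obtain limit theorems for it as well.

\subsubsection*{A complete null distribution}

In the medial regime the number of non-zero Betti numbers tends to infinity, and their orders of magnitude differ greatly. For most $n$ we describe all of the rational Betti numbers jointly, with explicit centring and scaling.

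\subsection*{Main results}

We index faces by their \emph{size}, the number of vertices, and count the empty set as a face. Let $X\sim\Xnp$ and let $\FF$ be a field. Write $f_m$ for the number of faces of size $m$, and put
\[
b_m=\dim_\FF\widetilde H_{m-1}(X;\FF),\qquad B=\sum_m b_m,\qquad N_m=\EE f_m,\qquad S=\sum_m N_m .
\]
Let $M$ be the \emph{Morse number} of $X$, the least number of critical faces of an acyclic matching. Let $k$ be the smallest maximiser of $N_m$. In the dense regime $k\to\infty$.

Let $\ell\ge2$ be the smallest size for which $q:=p_{\ell-1}<1$. Then $f_\ell$ is binomial, and it is the number of edges if $p_1<1$. Set
\[
W=\frac{f_\ell-N_\ell}{\sqrt{(1-q)N_\ell}},\qquad
s_m=\binom m\ell\sqrt{\frac{1-q}{N_\ell}},\qquad s=s_k .
\]
We call a statistic $T$ \emph{admissible} if it is $M$, or $\sum_m a_mb_m$, or $\sum_m a_mf_m$, with deterministic coefficients $a_m\in[-1,1]$. Our first theorem is non-asymptotic, so in it $\bp$, $\FF$ and the coefficients may depend on $n$. Here $Z$ is standard normal and $d_{\rm W}$ is the Wasserstein distance.

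\begin{theorem}\label{thm:main}
For all $\ell\ge2$ and $\delta>0$ there are constants $C,k_0$ with the following property. Suppose that $\bp\in(0,1]^{n-1}$ has $p_i=1$ for $i<\ell-1$ and $p_{\ell-1}\le1-\delta$, and that $k\ge k_0$. Then for every field and every admissible $T$,
\begin{equation}\label{eq:main}
\big\|\,T-\EE T-s\,(\EE T)\,W\,\big\|_2\le \frac{C\,sS}{\sqrt k}.
\end{equation}
In particular, if $\EE T>0$ then
\begin{equation}\label{eq:wass}
\left|\frac{\sd(T)}{s\,\EE T}-1\right|+d_{\rm W}\left(\frac{T-\EE T}{s\,\EE T},Z\right)\le\frac{C\,S}{\sqrt k\;\EE T}.
\end{equation}
\end{theorem}

Thus any fixed number of admissible statistics with $\sqrt k\,\EE T/S\to\infty$ converge jointly, after standardisation, to $(Z,\ldots,Z)$. They may be Betti numbers in different dimensions and over different fields. The next theorem verifies the condition on the mean for $B$ and $M$, unless the two largest expected face numbers nearly tie. Put
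\[
g_n=1-\max(N_{k-1},N_{k+1})/N_k .
\]

\begin{theorem}\label{thm:clt}
In the dense regime, let $T$ be the total Betti number $B$ over any field, or the Morse number $M$. For all large $n$ with $g_n\ge k^{-1/2}$, the left side of \eqref{eq:wass} is at most $C/(g_n\sqrt k)$, where $C$ depends only on $\bp$. The set $\mathcal N=\{n:g_n\ge k^{-1/4}\}$ has natural density one, and $(T-\EE T)/\sd(T)\Rightarrow Z$ as $n\to\infty$ in $\mathcal N$.
\end{theorem}

For example, for the clique complex of a uniformly random graph and any field,
\[
\frac{\sqrt2\,n}{(\log_2n)^2}\left(\frac{B}{\EE B}-1\right)\Rightarrow Z\qquad(n\to\infty,\ n\in\mathcal N).
\]
For clique complexes we can also describe the mean and the variance, for all large $n$.

\begin{theorem}\label{thm:lln}
Fix $p\in(0,1)$ and let $\bp=(p,1,1,\ldots)$. Let $T$ be $B$, over any fixed field, or $M$. There is a continuous function $\psi_T:(0,\infty)\to[0,1]$ with $\psi_T(px)=\psi_T(x)$ such that, as $n\to\infty$,
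\[
\frac TS-\psi_T\Big(\frac{np^k}{k}\Big)\to0\ \text{ in }L^2,
\qquad
\frac{\sd(T)}{sS}-\psi_T\Big(\frac{np^k}{k}\Big)\to0 .
\]
Moreover $\psi_T(x)>0$ whenever $x$ is not an integer power of $p$.
\end{theorem}

The last theorem treats the small Betti numbers too. Let $\rho_m=\prod_{i=1}^m p_i^{\binom mi}$ be the probability that a given vertex extends a given face of size $m$. Put
\[
\lambda_m=n\rho_m,\qquad \mu_m=N_{m+1}(1-p_m)/p_m,\qquad \varepsilon=(\ln\ln n)^{-1/3},
\]
\[
u=\min\{m:\lambda_m<\ln^3n\},\qquad w=\min\{m:\lambda_m\le n^{-\varepsilon}\},\qquad h=\min\{m>w:\mu_m\le n^{5/2}\}.
\]

\begin{theorem}\label{thm:medial}
Let $\bp$ be fixed with $0<\inf p_i\le\sup p_i<1$. For large $n$ we have $u\le k\le w\le u+1$, with $u=\log_2\ln n+O(1)$ and $h=u+\log_2\ln\ln n+O(1)$. The set $\mathcal N'=\{n:u=w\}$ has logarithmic density one. As $n\to\infty$ the following hold.
\begin{enumerate}
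\item If $\FF$ has characteristic zero, then with high probability $b_m=0$ for all $m<u$.
\item Along $\mathcal N'$, over any field, $\EE b_k\sim N_k$ and $(b_k-\EE b_k)/(s\,\EE b_k)-W\to0$ in probability. In characteristic zero one may replace $\EE b_k$ by $\sum_{i\le k+1}(-1)^{k-i}N_i$.
\item Over any field,
\[
\max_{w<m<h}\left|\frac{b_m-\mu_m}{s_{m+1}\mu_m}-W\right|\to0\quad\text{in probability.}
\]
\item Over any field, with high probability $b_m=0$ for all $m>h$. Along any sequence of $n$ with $\mu_h\to\mu_\infty<\infty$, the pair $(W,b_h)$ converges in law to independent standard normal and Poisson$(\mu_\infty)$ variables. Along any sequence with $\mu_h\to\infty$ and $s_{h+1}^2\mu_h/(1+s_{h+1}^2\mu_h)\to\theta$,
\[
\left(W,\ \frac{b_h-\mu_h}{(\mu_h+s_{h+1}^2\mu_h^2)^{1/2}}\right)\Rightarrow\left(Z,\ \sqrt\theta\,Z+\sqrt{1-\theta}\,Z'\right),
\]
where $Z'$ is an independent copy of $Z$.
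\end{enumerate}
\end{theorem}

For $n\in\mathcal N'$ this accounts for every rational Betti number. For other $n$, the two numbers $b_u,b_w$ are controlled only by Theorem \ref{thm:main}. We do not determine the limit law of $B$ when $g_n=O(k^{-1/2})$, the laws of the small Betti numbers outside the medial regime, or the functions $\psi_T$.

\subsection*{Related work}

The earlier central limit theorems (CLTs) for Betti numbers of $\Xnp$ that we know of concern a fixed dimension and probabilities tending to zero. Kahle and Meckes \cite{KM} treat clique complexes, and Owada, Samorodnitsky and Thoppe \cite{OST} treat the critical dimension of the multiparameter model. In both cases one face number dominates its neighbours. Owada and Samorodnitsky \cite{OS} handle fixed dimensions above the critical one by counting hollow simplices. Parts 3 and 4 of Theorem \ref{thm:medial} follow their strategy, and a change of normalisation like that in part 4 already appears in their work. The estimates needed in growing dimension are different. For laws of large numbers in fixed dimension see \cite{LP,Kan,HK}.

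In the medial regime, Farber and Mead \cite{FM} confine the rational homology to a window of dimensions. Part 1 of Theorem \ref{thm:medial} refines their vanishing result, and like \cite{FM,Kah} it uses Garland's method \cite{Gar}. For constant sequences, Barmak and Farber \cite{BF} show that $f_k-f_{k-1}-f_{k+1}$, and hence $b_k$, is large for a set of $n$ of density one. We use their idea in Lemma \ref{lem:euler}. For clique complexes that lemma involves a theta function, as does a similar alternating sum in \cite{BBNR}. We are not aware of an earlier limit distribution for Betti numbers or Morse numbers in the dense regime.

Projection onto the edge count is the classical route to normality of subgraph counts \cite{JN}. The double counting in Proposition \ref{prop:star} is in the spirit of Shearer's lemma \cite{CGFS}; see \cite{AM} for a different comparison of Betti numbers with those of links. The gluing of matchings in Lemma \ref{lem:examples} is a case of the cluster lemma \cite{Jon}.

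\subsection*{Organisation and notation}

Section \ref{sec:top} contains the deterministic inequality and Section \ref{sec:tools} recalls standard probabilistic bounds. Theorems \ref{thm:main} and \ref{thm:clt} are proved in Section \ref{sec:main}, Theorem \ref{thm:lln} in Section \ref{sec:lln}, and Theorem \ref{thm:medial} in Section \ref{sec:medial}. Two computations with expected face numbers are in Appendix \ref{sec:app}.

We write $[n]=\{1,\ldots,n\}$, $\|Y\|_2=(\EE Y^2)^{1/2}$, $\sd$ for standard deviation, and $\Rightarrow$ for convergence in law. Positive constants $c,C$ may change from line to line. They depend only on $\ell,\delta$ in Theorem \ref{thm:main} and Lemma \ref{lem:faces}, and elsewhere they may depend on $\bp$.

\section{Topological preliminaries}\label{sec:top}

\subsection{First definitions}

Let $\xi_\alpha$, for $\alpha\subseteq[n]$ with $|\alpha|\ge2$, be independent Bernoulli variables with means $p_{|\alpha|-1}$. The complex $X\sim\Xnp$ consists of all $\sigma\subseteq[n]$ such that $\xi_\alpha=1$ for every $\alpha\subseteq\sigma$ with $|\alpha|\ge2$. A set of size $m$ is a face with probability $\pi_m=\rho_0\cdots\rho_{m-1}$. Hence
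\begin{equation}\label{eq:ratio}
N_m=\binom nm\pi_m,\qquad x_m:=\frac{N_{m+1}}{N_m}=\frac{n-m}{m+1}\rho_m .
\end{equation}
The ratios $x_m$ decrease, so $(N_m)$ is unimodal. In the dense regime each $x_m$ tends to infinity with $n$, which is why $k\to\infty$.

A \textbf{family} is any finite collection $\cA$ of finite sets of positive integers. A subfamily $\cU\subseteq\cA$ is \textbf{open} if $\tau\in\cU$ and $\tau\subseteq\sigma\in\cA$ imply $\sigma\in\cU$. The \textbf{star} $\st_\alpha\cA=\{\sigma\in\cA:\alpha\subseteq\sigma\}$ is open.

Let $\partial_m(\cA)$ be the matrix of simplicial incidence numbers whose columns are the members of size $m$ and whose rows are the members of size $m-1$. Its $(\tau,\sigma)$ entry is $\pm1$ if $\tau\subset\sigma$ and $0$ otherwise. Let $r_m(\cA)$ be its rank over $\FF$. For a complex,
\begin{equation}\label{eq:betti}
b_m=f_m-r_m-r_{m+1},
\end{equation}
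and $z_m=f_m-r_m$ is the dimension of the space of cycles made of faces of size $m$.

\subsection{Discrete Morse theory}

A \textbf{matching} on $\cA$ is a set of pairs $(\tau,\sigma)$ of members with $\tau\subset\sigma$ and $|\sigma\setminus\tau|=1$, in which no member is used twice. It is \textbf{acyclic} if there is no cyclic sequence of two or more distinct pairs $(\tau_i,\sigma_i)$ with $\tau_{i+1}\subset\sigma_i$ and $|\tau_{i+1}|=|\tau_i|$ for all $i$. Unused members are \textbf{critical}. Let $\mat(\cA)$ be the largest number of pairs in an acyclic matching, so that $M=|X|-2\mat(X)$. Because the empty face may be matched, $M$ is one less than the usual Morse number. The Morse inequalities \cite{For} give $M\ge B$.

\subsection{Pairing invariants}

\begin{definition}\label{def:pairing}
A function $\Phi$ from families to non-negative integers is a \textbf{pairing invariant} if it is unchanged by relabelling vertices and has the following property. Every family $\cA$ has a set $V$ of $\Phi(\cA)$ pairs $(\tau,\sigma)$ of members, with $\tau\subseteq\sigma$, $|\sigma\setminus\tau|\le1$ and distinct second entries, such that for every open $\cU\subseteq\cA$,
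\begin{equation}\label{eq:pairing}
\#\{(\tau,\sigma)\in V:\tau\in\cU\}\ \le\ \Phi(\cU)\ \le\ \Phi(\cA)-\Phi(\cA\setminus\cU)\ \le\ \#\{(\tau,\sigma)\in V:\sigma\in\cU\}.
\end{equation}
\end{definition}

In particular, removing an open subfamily $\cU$ lowers $\Phi$ by an amount between $0$ and $|\cU|$.

\begin{lemma}\label{lem:examples}
Let $I$ be a set of sizes. The number of members with size in $I$, the sum $\sum_{m\in I}r_m$ over any field, and $\mat$ are pairing invariants.
\end{lemma}

\begin{proof}
For the number of members, use the pairs $(\sigma,\sigma)$ with $|\sigma|\in I$.

For ranks it suffices to treat one $m$ and add. Relabelling only permutes the rows and columns of $\partial_m(\cA)$ and changes their signs. Choose a non-singular square submatrix of order $r_m(\cA)$. A non-zero term of its determinant pairs each selected column $\sigma$ with a selected row $\tau\subset\sigma$. Let $V$ be the set of these pairs. If $\cU$ is open, then all entries with row in $\cU$ and column outside $\cU$ vanish, and this gives the three inequalities in \eqref{eq:pairing}.
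\begin{itemize}
\item The selected rows in $\cU$ are independent and are supported on columns in $\cU$. This gives the first.
\item The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. This gives the second.
\item The selected columns outside $\cU$ are independent and are supported on rows outside $\cU$. So $r_m(\cA\setminus\cU)$ is at least their number, which gives the third.
\end{itemize}

For $\mat$, let $V$ be a largest acyclic matching. The pairs with $\tau\in\cU$ form an acyclic matching on $\cU$, and those with $\sigma\notin\cU$ form one on $\cA\setminus\cU$. This gives the first and third inequalities. For the second, take the union of acyclic matchings on $\cU$ and on $\cA\setminus\cU$. In a cyclic sequence, a pair outside $\cU$ can only be followed by a pair outside $\cU$. Any cycle therefore lies in one of the two parts, so the union is acyclic.
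\end{proof}

\begin{proposition}\label{prop:star}
Let $\Phi$, $\cA$ and $V$ be as in Definition \ref{def:pairing}. For every $j\ge1$,
\[
\sum_{(\tau,\sigma)\in V}\binom{|\tau|}{j}\le\sum_{|\alpha|=j}\Phi(\st_\alpha\cA)\le\sum_{|\alpha|=j}\big(\Phi(\cA)-\Phi(\cA\setminus\st_\alpha\cA)\big)\le\sum_{(\tau,\sigma)\in V}\binom{|\sigma|}{j}.
\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:pairing} with $\cU=\st_\alpha\cA$ and sum over $\alpha$.
\end{proof}

\begin{example}
Take $\Phi=r_m$ and $j=2$. The outer terms are $\binom{m-1}2r_m$ and $\binom m2r_m$, whose ratio is $1-2/m$. So in any complex, and for large $m$, the rank lost by deleting an edge is on average nearly the rank of the star of that edge. The former depends on the whole complex, while the latter depends only on the link.
\end{example}

\section{Probabilistic tools}\label{sec:tools}

For a function $Y$ of the variables $\xi_\gamma$, let $D_\gamma Y$ be its value at $\xi_\gamma=1$ minus its value at $\xi_\gamma=0$. This difference is independent of $\xi_\gamma$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
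\begin{equation}\label{eq:ES}
\Var Y\le\sum_\gamma\Var(\xi_\gamma)\,\EE(D_\gamma Y)^2\le\sum_{|\gamma|\ge\ell}\EE\big[\xi_\gamma(D_\gamma Y)^2\big].
\end{equation}

Next let $I_a$ be finitely many indicators and put $\Lambda=\sum_a\EE I_a$. Suppose that each $I_a$ is independent of the collection $(I_{a'})_{a'\notin\mathcal D_a}$, where $a\in\mathcal D_a$. The Chen--Stein bound \cite[Theorem 1.A]{BHJ} states that
\begin{equation}\label{eq:CS}
d_{\rm TV}\Big(\sum_aI_a,\ \mathrm{Poisson}(\Lambda)\Big)\le\min(1,\Lambda^{-1})\sum_a\Big(\sum_{a'\in\mathcal D_a}\EE I_a\,\EE I_{a'}+\sum_{a'\in\mathcal D_a\setminus\{a\}}\EE[I_aI_{a'}]\Big).
\end{equation}

If $\mathbf A$ is the adjacency matrix of $\mathbf G(N,r)$, the matrix Bernstein inequality \cite[Theorem 1.4]{Tro} gives, in operator norm,
\begin{equation}\label{eq:Bern}
\PP(\|\mathbf A-\EE\mathbf A\|\ge t)\le2N\exp\big(-t^2/(2Nr+2t/3)\big).
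\end{equation}

Finally, among ordered pairs of subsets of $[n]$ of sizes $m$ and $m'$, the proportion with exactly $i$ common elements is at most $\binom mi\binom{m'}i/\binom ni$. Both sets of such a pair are faces with probability $\pi_m\pi_{m'}/\pi_i$. The expected number of such pairs of faces is therefore at most
\begin{equation}\label{eq:pairs}
\binom mi\binom{m'}i\frac{N_mN_{m'}}{N_i}.
\end{equation}

\section{Betti numbers and Morse numbers}\label{sec:main}

\subsection{Moments}

The next two lemmas are proved in Appendix \ref{sec:app}. Let $P_i$ be the expected number of ordered pairs of faces of $X$, of any sizes and possibly equal, with exactly $i$ common vertices.

\begin{lemma}\label{lem:faces}
Under the assumptions of Theorem \ref{thm:main}, with $k_0$ large enough,
\[
N_m\le Ce^{-c(m-k)^2}N_k\quad\text{for all }m,\qquad k\le C\ln n,\qquad R:=\sum_{i>\ell}4^iP_i\le\frac{CS^2}{N_\ell}.
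\]
\end{lemma}

\begin{lemma}\label{lem:euler}
In the dense regime, $\big|\sum_m(-1)^mN_m\big|\ge(cg_n-C/k)S$ for large $n$. The set $\{n:g_n<k^{-1/4}\}$ has natural density zero.
\end{lemma}

\subsection{Approximation theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first prove \eqref{eq:main} for $T=\Phi(X)$, where $\Phi$ is a pairing invariant. For $|\alpha|=\ell$ let $X^\alpha$ be the complex obtained by setting $\xi_\alpha=1$. Define
\[
\Delta_\alpha=D_\alpha\Phi(X)=\Phi(X^\alpha)-\Phi(X^\alpha\setminus\st_\alpha X^\alpha),\qquad
L_\alpha=\Phi(\st_\alpha X^\alpha),\qquad F_\alpha=|\st_\alpha X^\alpha| .
\]
These variables are independent of $\xi_\alpha$, and their joint law does not depend on $\alpha$. By \eqref{eq:pairing},
\begin{equation}\label{eq:order}
0\le L_\alpha\le\Delta_\alpha\le F_\alpha .
\end{equation}
Put $\bar\Delta=\binom k\ell\EE T/N_\ell$ and $F=k^\ell S/N_\ell$. Steps 1--3 show that
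\begin{equation}\label{eq:flat}
\|\Delta_\alpha-\bar\Delta\|_2\le CF/\sqrt k .
\end{equation}

\emph{Step 1: the means.} Apply Proposition \ref{prop:star} to $X$ with $j=\ell$. The two middle sums are $\sum_\alpha\xi_\alpha L_\alpha$ and $\sum_\alpha\xi_\alpha\Delta_\alpha$, with expectations $N_\ell\EE L_\alpha$ and $N_\ell\EE\Delta_\alpha$. If $(\tau,\sigma)\in V$ and $|\sigma|=m$, then $\binom{|\tau|}\ell$ and $\binom{|\sigma|}\ell$ both differ from $\binom k\ell$ by at most $(|m-k|+1)(m+k)^{\ell-1}$. There are at most $f_m$ such pairs, and $|V|=T$. By Lemma \ref{lem:faces}, the expectations of both outer sums differ from $\binom k\ell\EE T$ by at most
\[
\sum_m(|m-k|+1)(m+k)^{\ell-1}N_m\le Ck^{\ell-1}S .
\]
Also $N_\ell\EE F_\alpha=\sum_m\binom m\ell N_m\le Ck^\ell S$. Therefore
\begin{equation}\label{eq:means}
|\EE L_\alpha-\bar\Delta|+|\EE\Delta_\alpha-\bar\Delta|\le CF/k,\qquad\EE F_\alpha\le CF .
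\end{equation}

\emph{Step 2: concentration within a star.} Let $\gamma\ne\alpha$ have size at least $\ell$, so that $|\alpha\cup\gamma|>\ell$. When $\xi_\alpha=\xi_\gamma=1$, switching $\xi_\gamma$ to $0$ removes the open subfamily $\st_{\alpha\cup\gamma}X$ from $\st_\alpha X$. Hence $\xi_\alpha\xi_\gamma|D_\gamma L_\alpha|\le|\st_{\alpha\cup\gamma}X|$. Apply \eqref{eq:ES} to $L_\alpha$, multiply by $q=\EE\xi_\alpha$, and sum over $\alpha$. This gives
\[
N_\ell\Var L_\alpha\le\sum_{|\alpha|=\ell}\ \sum_{\gamma\ne\alpha,\,|\gamma|\ge\ell}\EE|\st_{\alpha\cup\gamma}X|^2\le R,
\]
because a pair of faces with $i$ common vertices is counted at most $4^i$ times, and only if $i>\ell$. The same argument applies to $F_\alpha$. By Lemma \ref{lem:faces},
\begin{equation}\label{eq:vars}
\sd(L_\alpha)+\sd(F_\alpha)\le CS/N_\ell\le CF/k .
\end{equation}

\emph{Step 3: from the star to the complex.} Let $Y=\Delta_\alpha-L_\alpha$. By \eqref{eq:order} we have $0\le Y\le F_\alpha$, and so \eqref{eq:means} and \eqref{eq:vars} give
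\[
\|Y\|_2^2\le\EE[YF_\alpha]\le\EE Y\,\EE F_\alpha+\|Y\|_2\sd(F_\alpha)\le CF^2/k+C\|Y\|_2F/k .
\]
It follows that $\|Y\|_2\le CF/\sqrt k$. The same two estimates give $\|L_\alpha-\bar\Delta\|_2\le CF/k$. This proves \eqref{eq:flat}.

\emph{Step 4: linearisation.} Apply \eqref{eq:ES} to $T-\bar\Delta f_\ell$. For $|\gamma|=\ell$ its difference is $\Delta_\gamma-\bar\Delta$. For $|\gamma|>\ell$ it is $D_\gamma T$, and $\xi_\gamma|D_\gamma T|\le|\st_\gamma X|$. Thus
\[
\Var(T-\bar\Delta f_\ell)\le\frac{CN_\ell F^2}k+R\le\frac{Ck^{2\ell-1}S^2}{N_\ell}\le\frac{Cs^2S^2}{k}.
\]
Since $\bar\Delta(f_\ell-N_\ell)=s(\EE T)W$, this is \eqref{eq:main}.

\emph{Step 5: admissible statistics.} The expression inside the norm in \eqref{eq:main} is linear in $T$. A finite sequence in $[-1,1]$ is a difference of two convex combinations of indicator sequences. By Lemma \ref{lem:examples}, \eqref{eq:main} therefore holds for $\sum a_mf_m$ and $\sum a_mr_m$. It follows for $\sum a_mb_m$ by \eqref{eq:betti}, and it follows for $M=|X|-2\mat(X)$.

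For \eqref{eq:wass}, divide \eqref{eq:main} by $s\EE T$ and use $\sd(W)=1$. The Berry--Esseen theorem in Wasserstein distance gives $d_{\rm W}(W,Z)\le CN_\ell^{-1/2}$. This term is absorbed because $N_\ell\ge N_1=n\ge k$ and $\EE T\le S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The Morse inequalities and the Euler--Poincar\'e formula give $M\ge B\ge|\sum_m(-1)^mf_m|$. By Lemma \ref{lem:euler}, $\EE T\ge cg_nS$ for large $n$ with $g_n\ge k^{-1/2}$. Now apply \eqref{eq:wass}. The density statement is part of Lemma \ref{lem:euler}.
\end{proof}

\section{A law of large numbers for clique complexes}\label{sec:lln}

In this section $X_n$ is the clique complex of $\mathbf G(n,p)$ with $p$ fixed, and $S(n)=\EE|X_n|$. Let $\Phi$ be $\sum_mr_m$ or $\mat$, so that $T=|X_n|-2\Phi(X_n)$. Put $\varphi(n)=\EE\Phi(X_n)/S(n)\in[0,\frac12]$.

\begin{lemma}\label{lem:lip}
We have $|\varphi(n)-\varphi(n-1)|\le C/n$.
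\end{lemma}

\begin{proof}
Use Proposition \ref{prop:star} with $j=1$ and argue as in Step 1 above. For large $n$ this gives
\[
n\big(\EE\Phi(X_n)-\EE\Phi(X_{n-1})\big)=k\,\EE\Phi(X_n)+O(S(n)).
\]
That is, $\EE\Phi(X_{n-1})=(1-k/n)\EE\Phi(X_n)+O(S(n)/n)$. The same holds with $\EE\Phi$ replaced by $S$. Divide the two relations.
\end{proof}

\begin{lemma}\label{lem:super}
Fix $x>0$ and let $n_d=\lfloor xdp^{-d}\rfloor$. Then $\varphi(n_{d'})\ge\varphi(n_d)-o(1)$ as $d\to\infty$, uniformly over integers $d'\ge2d$.
\end{lemma}

\begin{proof}
Let $n=n_{d'}$ and $j=d'-d$. For a face $\sigma$ of size $j$, let $K_\sigma$ be the clique complex on the common neighbours of $\sigma$ that are smaller than $\min\sigma$. Let $\nu_\sigma$ be its number of vertices. The faces whose $j$ largest vertices form $\sigma$ make up the class $\{\tau\cup\sigma:\tau\in K_\sigma\}$, on which $\Phi$ takes the value $\Phi(K_\sigma)$.

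Enlarging a face either keeps its $j$ largest vertices or increases the sum of their labels. So if we remove the classes in decreasing order of this sum, each class is open in what remains. By \eqref{eq:pairing}, $\Phi(X_n)\ge\sum_\sigma\Phi(K_\sigma)$.

Given the edges that meet $\sigma$, the complex $K_\sigma$ is distributed as $X_{\nu_\sigma}$. Hence
\begin{equation}\label{eq:super}
\EE\Phi(X_n)\ge\EE\sum_\sigma\varphi(\nu_\sigma)|K_\sigma|=\sum_{m\ge j}N_m\,\EE\varphi(m-j+Y_m).
\end{equation}
The equality comes from summing over the faces $\tau\cup\sigma$ according to their size $m$. In it, $Y_m$ is conditionally Binomial$(\Xi_m,p^j)$, where $\Xi_m$ counts the non-elements of a uniform $m$-subset of $[n]$ that lie below its $j$ largest elements.

The variable $\Xi_m$ is beta-binomial, with $n-m$ trials and parameters $m-j+1$ and $j$. Its first two factorial moments give
\[
\EE Y_m=(n-m)p^j\,\frac{m-j+1}{m+1},\qquad\Var Y_m\le\EE Y_m+\frac{(\EE Y_m)^2}{m-j+1}.
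\]
If $|m-d'|\le\sqrt d$, then $m-j\sim d$ and $\EE Y_m\sim n_d$, uniformly. So $(m-j+Y_m)/n_d\to1$ in probability, and Lemma \ref{lem:lip} gives $\EE\varphi(m-j+Y_m)=\varphi(n_d)+o(1)$. By \eqref{eq:ratio} with $\rho_m=p^m$, we have $k=d'+O(1)$. By Lemma \ref{lem:faces}, these values of $m$ carry a proportion $1-o(1)$ of $S(n)$. Divide \eqref{eq:super} by $S(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
Lemma \ref{lem:super} gives $\liminf_d\varphi(n_d)\ge\limsup_d\varphi(n_d)$. So we may define $\psi_T(x)=1-2\lim_d\varphi(n_d)$. By Lemma \ref{lem:lip}, $\psi_T$ is Lipschitz in $\ln x$ and the convergence is uniform on compact sets. The same lemma gives $\psi_T(px)=\psi_T(x)$, since $n_{d+1}(px)\sim n_d(x)$.

We have $n=n_k(x)$ for $x=np^k/k$, and this $x$ stays in a compact subset of $(0,\infty)$ because $x_k\le1<x_{k-1}$. Hence $\EE T/S-\psi_T(np^k/k)\to0$. Theorem \ref{thm:main} gives $\sd(T)=s\EE T+o(sS)$, and $s\to0$. This proves both limits.

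If $p<x<1$ and $n=n_d(x)$, then $k=d$ for large $d$ and $g_n\to\min(1-x,1-p/x)>0$. So $\psi_T(x)>0$ by Lemma \ref{lem:euler} and the bound $T\ge|\sum_m(-1)^mf_m|$.
\end{proof}

\section{The joint law in the medial regime}\label{sec:medial}

Throughout this section $\bp$ is as in Theorem \ref{thm:medial}, so $\ell=2$, and $n$ is large.

\subsection{The relevant dimensions}

Let $\kappa_m=-\ln\rho_m=\sum_i\binom mi\ln(1/p_i)$, which is of order $2^m$. Pascal's rule gives
\[
|\kappa_{m+1}-2\kappa_m|\le C\sum_i\left|\binom m{i-1}-\binom mi\right|\le\frac{C2^m}{\sqrt m},
\]
and so
\begin{equation}\label{eq:double}
\kappa_{m+1}=\big(2+O(m^{-1/2})\big)\kappa_m .
\end{equation}
It follows that $u=\log_2\ln n+O(1)$ and $u\le w\le u+1$. By \eqref{eq:ratio}, $x_m>1$ for $m<u$ and $x_w<1$, so $u\le k\le w$. Since $\mu_m$ has the order of $N_{m+1}$, we have $\ln\mu_m=(m+1)\ln n-\Theta(2^m)$. This gives $h=u+\log_2\ln\ln n+O(1)$. As $\kappa_w\ge(1+\varepsilon)\ln n$ and $w^{-1/2}=o(\varepsilon)$, \eqref{eq:double} also gives
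\begin{equation}\label{eq:lam}
\lambda_{w+1}\le n^{-1-\varepsilon},\qquad\lambda_{w+2}\le n^{-3}.
\end{equation}

If $u\ne w$, then $|\ln n-\kappa_u|\le\varepsilon\ln n$. So $\ln n$ lies in an interval of length $o(\kappa_m)$ around one of the points $\kappa_m$. These points grow geometrically, and hence such $n$ have logarithmic density zero. This proves the opening assertions of Theorem \ref{thm:medial}.

\subsection{Vanishing in low dimensions}

\begin{proof}[Proof of Theorem \ref{thm:medial}, part 1]
We may take $\FF=\mathbb R$. Clearly $b_0=0$, so let $1\le m<u$. For a face $\sigma$ let $\deg\sigma$ be the number of vertices $v\notin\sigma$ with $\sigma\cup\{v\}\in X$. For a face $\tau$ of size $m-1$ let $\mathbf A_\tau$ be the adjacency matrix of the graph of its link. Given that $\tau\in X$ and given the vertex set of the link, this graph is $\mathbf G(\deg\tau,\rho_m/\rho_{m-1})$.

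Degrees are conditionally binomial and $\lambda_{m-1}\ge\lambda_m\ge\ln^3n$. There are $\exp(O(\ln n\ln\ln n))$ sets of size less than $u$. By Chernoff's bound, with high probability and for all $1\le m<u$, all faces $\sigma$ of size $m$ and $\tau$ of size $m-1$ satisfy $\deg\sigma\ge\lambda_m/2$ and $\deg\tau\le2\lambda_{m-1}$. By \eqref{eq:Bern}, with high probability each $\mathbf A_\tau$ is also within $\lambda_m/(3m)$ of its conditional mean. Indeed, given the degree bound, this fails for one $\tau$ with probability at most $2n\exp(-c\lambda_m/m^2)$.

Assume these events. Let $\phi$ be a harmonic cochain on the faces of size $m$, viewed as an alternating function, and let $\mathrm d\phi$ be its coboundary. Put $\phi_\tau(v)=\phi(v,\tau)$. Expanding the square gives
\[
0=\|\mathrm d\phi\|^2=\sum_\sigma\deg(\sigma)\phi(\sigma)^2-\sum_\tau\langle\phi_\tau,\mathbf A_\tau\phi_\tau\rangle .
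\]
Since $\phi$ is also a cycle, each $\phi_\tau$ sums to zero. On such vectors the quadratic form of the conditional mean of $\mathbf A_\tau$ is non-positive. As $\sum_\tau\|\phi_\tau\|^2=m\|\phi\|^2$, we get $0\ge(\lambda_m/2-\lambda_m/3)\|\phi\|^2$. So $\phi=0$ and $b_m=0$.
\end{proof}

\subsection{Cycles in high dimensions}

Call a set of size $m+1$ a \textbf{hollow simplex} if all its proper subsets are faces, whether or not it is a face itself. Let $H_m$ be the number of these, so that $\EE H_m=N_{m+1}/p_m$. Let $U_m=H_m-f_{m+1}$ be the number that are not faces. Then $\EE U_m=\mu_m$. The next lemma shows that all other cycles are negligible even on the scale of the fluctuations.

\begin{lemma}\label{lem:cycles}
For $w<m\le h+1$ we have $\EE|z_m-H_m|\le n^{-1-\varepsilon}N_{m+1}$. In particular $\EE z_m\le CN_{m+1}$. For $w<m\le h$ we have $\EE|b_m-U_m|\le Cn^{-1-\varepsilon}\mu_m$.
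\end{lemma}

\begin{proof}
Let $t=\lceil\sqrt m\,\rceil$. For a face $\sigma$ of size $m$ and $v\notin\sigma$, let $e(\sigma,v)$ count the faces obtained from $\sigma$ by replacing one vertex with $v$. Call $\sigma$ \emph{crowded} if $e(\sigma,v)>0$ for at least $t$ vertices $v$. Call a set of size $m+1$ \emph{rich} if it contains at least $t$ faces of size $m$. Let $Y_1$ be the number of crowded faces. Let $Y_2$ be the number of ordered pairs $(A,A')$ of distinct rich sets with $|A\cap A'|\ge m-1$. We claim that
\begin{equation}\label{eq:cyc}
H_m-Y_2\le z_m\le H_m+Y_1+(m+1)Y_2 .
\end{equation}

Hollow simplices are rich, so at most $Y_2$ of them share a face of size $m$ with another. The boundaries of the rest have disjoint supports. This gives the lower bound.

For the upper bound, call the support of a non-zero cycle a \emph{circuit} if it is minimal under inclusion. Any two faces of a circuit are joined by a chain in the circuit in which consecutive faces share $m-1$ vertices, since each component for this relation carries a cycle. A circuit on $m+1$ vertices is the boundary of a hollow simplex. If $\sigma$ lies in a circuit, each of its $m$ subsets of size $m-1$ lies in another face of size $m$, so $\sum_ve(\sigma,v)\ge m$. Thus $\sigma$ is crowded or lies in a rich set.

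Now consider a circuit with at least $m+2$ vertices and no crowded face. Choose a rich set $A$ containing one of its faces. By connectedness, the circuit has faces $\sigma\subseteq A$ and $\sigma'\not\subseteq A$ sharing $m-1$ vertices. If $A'\supseteq\sigma'$ is rich, then $(A,A')$ is counted by $Y_2$.

Delete from $\partial_m(X)$ the columns of all crowded faces, and of all faces contained in the first set of a pair counted by $Y_2$. This lowers the nullity by at most $Y_1+(m+1)Y_2$. Every surviving circuit is the boundary of a hollow simplex, and a kernel is spanned by its vectors of minimal support. So the remaining nullity is at most $H_m$. This proves \eqref{eq:cyc}.

To estimate the expectations, write $\kappa=\kappa_{m-1}$. Then $\kappa\ge(1+\varepsilon)\ln n$, and $\kappa$ has order $2^m$. Also $m$ has order $\ln\ln n$, so $\varepsilon\sqrt m\to\infty$.

Given $\sigma\in X$, the events $\{e(\sigma,v)>0\}$ are independent, each with probability at most $m\rho_{m-1}$. We have $m\lambda_{m-1}\le e^{-\varepsilon\kappa/4}$. By \eqref{eq:ratio} and \eqref{eq:double}, $N_m\le e^{3\kappa}N_{m+1}$. Hence
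\[
\EE Y_1\le N_m(m\lambda_{m-1})^t\le N_{m+1}e^{3\kappa-\varepsilon t\kappa/4}\le n^{-3}N_{m+1}.
\]

For $Y_2$, fix $A$ and $A'$. There are at most $4^{m+1}$ ways to choose $t$ subsets of size $m$ in each. A subset of $A$ lies in one of the chosen sets unless it contains all $t$ omitted vertices, so there are at most $2^{m+1-t}$ exceptions. The same holds for $A'$. Therefore
\[
\PP(A,A'\text{ are rich})\le4^{m+1}\exp(C2^{m-t})\,\PP(A,A'\in X)\le e^{C\kappa/\sqrt m}\,\PP(A,A'\in X).
\]
Now use \eqref{eq:pairs} with $i\in\{m-1,m\}$, together with $N_{m-1}\ge N_m$ and $N_{m+1}/N_m\le ne^{-\kappa_m}$. With \eqref{eq:double} this gives
\[
(m+1)\EE Y_2\le N_{m+1}\,n\exp\big(-(2-Cm^{-1/2})\kappa\big)\le n^{-1-3\varepsilon/2}N_{m+1}.
\]
The first assertion now follows from \eqref{eq:cyc}.

For the last assertion, \eqref{eq:betti} gives $b_m-U_m=(z_m-H_m)+z_{m+1}$. By \eqref{eq:lam}, $\EE z_{m+1}\le CN_{m+2}\le Cn^{-3}N_{m+1}$.
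\end{proof}

\subsection{Moments and the limiting distribution}

Write $U_m=\sum_AI_A$, where $A$ runs over the sets of size $m+1$ and $I_A=(1-\xi_A)\prod_{\alpha\subsetneq A,\,|\alpha|\ge2}\xi_\alpha$. Put $\eta_m=\sum_{i=3}^m\binom{m+1}i^2/N_i$.

\begin{lemma}\label{lem:U}
Let $w<m\le h$ and suppose that $\mu_m\ge1/n$. Then $\eta_m\le n^{-3+o(1)}$ uniformly, $\Cov(U_m,W)=s_{m+1}\mu_m$, and
\[
\sum_{A\ne A'}\Cov(I_A,I_{A'})\le\mu_m^2(s_{m+1}^2+\eta_m),\qquad\sum_{A\ne A',\ |A\cap A'|\ge3}\EE[I_AI_{A'}]\le\mu_m^2\eta_m .
\]
\end{lemma}

\begin{proof}
If $|A\cap A'|=i\le m$, then $\EE[I_AI_{A'}]=(\EE I_A)^2/\pi_i$. The proportion of such pairs is at most $\binom{m+1}i^2/\binom ni$. As $\pi_0=\pi_1=1$ and $\pi_2=p_1$, this gives both inequalities. The formula for $\Cov(U_m,W)$ follows from $\Cov(I_A,f_2)=\binom{m+1}2(1-p_1)\EE I_A$.

By unimodality, $\eta_m\le4^{m+1}/\min(N_3,N_m)$, and $4^m=n^{o(1)}$. Summing \eqref{eq:double} shows that $\ln\pi_{m+1}=(2+o(1))\ln\pi_m$. The assumption on $\mu_m$ gives $\pi_{m+1}\ge cn^{-m-2}$, so $\pi_m\ge n^{-3m/5}$. Hence $N_m\ge(n^{2/5}/m)^m\ge n^3$, and $N_3\ge cn^3$.
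\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:medial}, parts 2--4]
We use repeatedly that $s_m\ge c/n$ for $m\ge2$.

\emph{Part 2.} If $u=w=k$, then $N_{k-1}\le2kN_k/\ln^3n$ and $N_{k+1}\le n^{-\varepsilon}N_k$. Since the ratios $x_m$ decrease, $S\sim N_k$. As $f_k-f_{k-1}-f_{k+1}\le b_k\le f_k$, we get $\EE b_k\sim S$, and Theorem \ref{thm:main} applies.

In characteristic zero, let $T=\sum_{i\le k+1}(-1)^{k-i}f_i$. By part 1 and \eqref{eq:betti}, $b_k=T+z_{k+1}$ with high probability. The statistic $T$ is admissible and $\EE T\sim S$. By Lemma \ref{lem:cycles} and \eqref{eq:lam}, $\EE z_{k+1}\le CN_{k+2}\le Cn^{-1-\varepsilon}S=o(sS)$. Apply Theorem \ref{thm:main} to $T$.

\emph{Part 3.} For $w<m<h$ we have $\mu_m>n^{5/2}$. Lemma \ref{lem:U} gives
\[
\EE\left(\frac{U_m-\mu_m}{s_{m+1}\mu_m}-W\right)^2=\frac{\Var U_m}{s_{m+1}^2\mu_m^2}-1\le\frac{\mu_m^{-1}+\eta_m}{s_{m+1}^2}\le Cn^{-1/2}.
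\]
By Lemma \ref{lem:cycles}, $\EE|b_m-U_m|/(s_{m+1}\mu_m)\le Cn^{-\varepsilon}$. Both bounds tend to zero after summing over the $O(\ln\ln n)$ values of $m$.

\emph{Part 4.} By \eqref{eq:lam}, $N_{h+2}\le Cn^{-3}\mu_h\to0$. With high probability there is then no face of size $h+2$, and $z_{h+1}=0$ by Lemma \ref{lem:cycles}. So $b_m=0$ for all $m>h$.

Write $\mu=\mu_h$, $\eta=\eta_h$, $\bar s=s_{h+1}$ and $U=U_h$. By Lemma \ref{lem:cycles}, $\EE|b_h-U|=o(\bar s\mu)$, and this is $o(1)$ when $\mu$ is bounded. So it suffices to treat $U$. When $\mu<1/n$ we have $U=0$ with high probability, as required. We may therefore assume that $1/n\le\mu\le n^{5/2}$. Then $\mu\eta\to0$.

Condition on the graph $G$ of $X$. Let $J_A=\EE[I_A\mid G]$ and $\Lambda=\sum_AJ_A$. The product formula for $I_A$ shows that
\[
J_A\le\zeta:=p_2^{\binom{h+1}3}\to0,\qquad J_AJ_{A'}\le\EE[I_AI_{A'}\mid G]\quad(A\ne A').
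\]
By Lemma \ref{lem:U}, $\Var\Lambda\le\zeta\mu+\mu^2(\bar s^2+\eta)$. Since $W$ is a function of $G$, we also have $\Cov(\Lambda,W)=\bar s\mu$. Hence
\begin{equation}\label{eq:Lambda}
\EE(\Lambda-\mu-\bar s\mu W)^2\le\zeta\mu+\mu^2\eta=o(\mu).
\end{equation}

Given $G$, the indicator $I_A$ is independent of the collection of all $I_{A'}$ with $|A\cap A'|\le2$. By \eqref{eq:CS}, the conditional law of $U$ is within total variation distance $\zeta+2Q\min(1,\Lambda^{-1})$ of Poisson$(\Lambda)$, where
\[
Q=\sum_{A\ne A',\ |A\cap A'|\ge3}\EE[I_AI_{A'}\mid G],\qquad\EE Q\le\mu^2\eta .
\]

If $\mu\to\mu_\infty<\infty$, then $Q\to0$ and $\Lambda\to\mu_\infty$ in probability. This gives the Poisson limit, independent of the limit of $W$.

If $\mu\to\infty$, then $\Lambda/\mu\to1$ and $Q/\Lambda\to0$ in probability. The conditional law of $(U-\Lambda)/\sqrt\mu$ then tends to the standard normal law in probability, so $(W,(U-\Lambda)/\sqrt\mu)\Rightarrow(Z,Z')$. By \eqref{eq:Lambda}, $U-\mu$ equals $\bar s\mu W+(U-\Lambda)$ up to an error that is $o(\sqrt\mu)$ in $L^2$. Dividing by $(\mu+\bar s^2\mu^2)^{1/2}$ finishes the proof.
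\end{proof}

\appendix
\section{Proofs of Lemmas \ref{lem:faces} and \ref{lem:euler}}\label{sec:app}

Both proofs use the following consequence of \eqref{eq:ratio}:
\begin{equation}\label{eq:decay}
\frac{x_{m+1}}{x_m}\le\frac{\rho_{m+1}}{\rho_m}=\prod_{i=1}^{m+1}p_i^{\binom m{i-1}}\le q\qquad(m\ge\ell-2).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:faces}]
From $1<x_{k-1}\le nq^{k+1-\ell}$ we get $k\le C\ln n$. In particular $k<n$, and $x_k\le1$. By \eqref{eq:decay},
\begin{equation}\label{eq:gauss}
N_{i+t}\le q^{\binom t2}N_i\quad(i\ge k,\ t\ge0),\qquad N_{k-t}\le q^{\binom t2}N_k\quad(0\le t\le k-\ell+2).
\end{equation}
Since $N_m\le N_{\ell-2}$ for $m<\ell-2$, the bound on $N_m$ follows.

Choose a constant integer $K>\ell$ with $k16^k\le n^{K/2-\ell}$. For $1\le i\le m\le k-1$ we have $\binom mi\le\frac m{k-1}\binom{k-1}i$. Hence $\rho_m\ge\rho_{k-1}^{m/(k-1)}\ge n^{-m/(k-1)}$. If $k_0$ is large in terms of $K$, then $x_m\ge n^{1/2}$ for all $m\le K$. So $N_i\ge n^{1/2}N_\ell$ for $\ell<i\le K$, and $N_K\ge n^{K/2}\ge k16^kN_\ell$.

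Let $\Gamma_i=\sum_m\binom miN_m$. Summing \eqref{eq:pairs} gives $P_i\le\Gamma_i^2/N_i$. We split $R$ into three ranges.
\begin{itemize}
\item For $\ell<i\le K$ we have $\Gamma_i\le Ck^KS$. These terms contribute at most $Ck^{2K}n^{-1/2}S^2/N_\ell$.
\item For $K<i\le k$ we have $\Gamma_i\le\sum_m2^mN_m\le C2^kS$ and $N_i\ge N_K$. These contribute at most $Ck16^kS^2/N_K$.
\item For $i>k$, \eqref{eq:gauss} gives $\Gamma_i\le C2^iN_i$. These contribute at most $C\sum_{i>k}16^iN_i\le C16^kS\le C16^kS^2/N_K$.
\end{itemize}
Each contribution is at most $CS^2/N_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:euler}]
Let $x=N_{k+1}/N_k$, $y=N_{k-1}/N_k$ and $\chi=\sum_m(-1)^{m-k}N_m/N_k$. By \eqref{eq:decay}, $xy\le q$, so $(1-x)(1-y)\ge(1-\sqrt q)g_n$. By Lemma \ref{lem:faces}, $N_k\ge cS$. It therefore suffices to prove that $\chi\ge c(1-x)(1-y)-C/k$.

Suppose first that $p_i<1$ for some $i\ge2$. The product in \eqref{eq:decay} is then at most $p_i^m$ for $m\ge i$. So $xy$ and $N_{k\pm2}/N_k$ are exponentially small in $k$. By unimodality and \eqref{eq:gauss}, so is $\sum_{|m-k|\ge2}N_m/N_k$. Thus $\chi=(1-x)(1-y)+O(1/k)$.

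Otherwise $\bp=(p,1,1,\ldots)$ and $\rho_m=p^m$. Then $xy=p(1+O(1/k))$, so $x$ is bounded away from zero. For integers $|t|\le k^{1/3}$, \eqref{eq:ratio} gives
\[
N_{k+t}/N_k=x^tp^{t(t-1)/2}\big(1+O(t^2/k)\big).
\]
The other terms are negligible by Lemma \ref{lem:faces}. By Jacobi's triple product identity,
\[
\chi+O(1/k)=\sum_{t\in\mathbb Z}(-x)^tp^{t(t-1)/2}=(1-x)\Big(1-\frac px\Big)\prod_{j\ge1}(1-p^j)(1-xp^j)\Big(1-\frac{p^{j+1}}x\Big).
\]
Here $p/x=y+O(1/k)$ and $x,y\le1$. So for large $k$ the infinite product lies in $[c,1]$, and the required bound follows.

For the density statement, fix $0<\eta\le\frac12$ and let $t_m=(m+1)/\rho_m$, which does not depend on $n$. If $g_n\le\eta$, then $x_m=(n-m)/t_m\in[1-\eta,1+2\eta]$ for some $m\in\{k-1,k\}$. By \eqref{eq:decay}, $t_m$ grows at least geometrically from $m=\ell-2$ on. So the number of $n\le n'$ with $g_n\le\eta$ is at most
\[
\sum_{m:\,t_m\le2n'}(3\eta t_m+1)\le C(\eta n'+\ln n').
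\]
Since $k\to\infty$, the set $\{n:g_n<k^{-1/4}\}$ has upper density at most $C\eta$ for every $\eta$. Its density is therefore zero.
\end{proof}

\end{document}
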